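# Coherence and Conditioning of Neighbourhood Models on Quantum Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelessoni and Vicig showed that Vertical Barrier Models (VBMs), a class of coherent neighbourhood models, are stable under conditioning. We ask which neighbourhood models stay coherent, and stable, when gambles are Hermitian matrices and the reference probability is a quantum state. We work in finite dimension, with models invariant under marginalisation, and require coherence at every reference state, pure states included. The models that stay coherent are exactly the envelopes of those obtained by measuring a pair of states, one of them pure. They correspond one-to-one to the compact convex neighbourhood systems that are monotone under channels and satisfy Uhlmann's extension theorem. We derive explicit criteria for distortions and for $f$-divergences: the $f$-divergence balls of all radii stay coherent iff the conjugate of $f$ is operator monotone. Among imprecise, non-vacuous VBMs, only the $\varepsilon$-contamination models keep either coherence or stability. For $f$ finite and strictly convex, the families of balls with both properties are those of the power divergences of order at most $1/2$.

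**Keywords:** Neighbourhood models · Coherence · Conditioning · Vertical Barrier Models · Uhlmann's theorem · Operator monotone functions

## 1 Introduction

A *neighbourhood model* turns a precise probability into cautious buying prices for gambles [13,18]. The Nearly-Linear (NL) models [5] do so by an affine transformation with barriers. Their main coherent subfamily, the VBMs, contains the $\varepsilon$-contamination, Pari-Mutuel and Total Variation models [12]. Pelessoni and Vicig [15] proved that conditioning a VBM gives another VBM.

Coherence also makes sense for gambles on a quantum system, which are Hermitian matrices [1]. A reference state gives each such gamble a probability distribution, so a neighbourhood model gives it a buying price. These prices are coherent on any commuting family of gambles. Coherence across non-commuting gambles is a further constraint. It always holds if the reference state is maximally mixed, by a theorem of Davis [6]. We determine the models for which it holds at every state, and study how they behave under conditioning.

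The closest earlier work is in quantum information. Uhlmann's theorem [17] says, in our language, that fidelity balls commute with passing to a subsystem. It was recently extended to relative entropies [11], and Fang, Fawzi and Fawzi [7] proved it for measured $f$-divergences under operator monotonicity and convexity assumptions on the conjugate of $f$. The sufficiency half of Theorem 3 below is essentially their result. We know of no earlier converse, nor of a description of all neighbourhoods with this property. The classical counterparts of Theorems 1 and 2 are due to Kusuoka [10] and to Kadane and Wasserman [9]. Choquet integrals of operators are studied in [4].

Sect. 2 fixes the framework. In Sect. 3 we characterise the models that stay coherent (Theorem 1), and show that they range from $\varepsilon$-contamination to Hellinger balls. Sect. 4 gives explicit criteria for distortions (Theorem 2) and divergences (Theorem 3). These rule out the Total Variation and Pari-Mutuel models and the balls of $\mathrm{KL}(\cdot\|P)$. Sect. 5 deals with conditioning: the stability theorem of [15] extends to a non-vacuous VBM only in the $\varepsilon$-contamination case, while a range of power divergences is stable (Theorem 4). Sect. 6 contains final remarks.

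## 2 Preliminaries

### 2.1 Neighbourhood Models

**Definition 1.** *A* neighbourhood model $\mathcal M$ *assigns to each probability $P$ on each finite set $\Omega$ a compact convex set $\mathcal M(P)\ni P$ of probabilities on $\Omega$, so that*
$$\pi(\mathcal M(P))=\mathcal M(\pi P)\quad\text{for every onto map }\pi:\Omega\to\Omega'. \tag{1}$$

Its lower prevision is $\underline E_P(X)=\min_{Q\in\mathcal M(P)}Q(X)$. By (1), there is a *distortion function* $g$ with $\underline E_P(I_A)=g(P(A))$ for all $A\neq\emptyset,\Omega$. The *envelope* of a non-empty family of models is the model whose lower prevision is the infimum of theirs. We shall meet the following examples.

- The *VBM* with $b>0$, $a\le0$, $0\le a+b\le1$ consists of the $Q$ with $Q(A)\ge bP(A)+a$ for all $A$. We put $c=1-a-b$. It is vacuous if $a+b=0$. It is the $\varepsilon$-contamination model if $a=0$, $b=1-\varepsilon$.
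- The *Hellinger ball* with parameter $\varepsilon\in[0,1]$ consists of the $Q$ with $\sum_\omega\sqrt{P(\omega)Q(\omega)}\ge\sqrt{1-\varepsilon}$.
- Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. Put $s=\lim_{t\to\infty}f(t)/t$ and $D_f(Q\|P)=\sum_\omega P(\omega)f(Q(\omega)/P(\omega))$, where a term with $P(\omega)=0$ means $sQ(\omega)$ and $\infty\cdot0=0$. The *divergence ball* of radius $r\in(0,\infty]$ is $\mathcal M_r(P)=\{Q:D_f(Q\|P)\le r\}$.

For $0<p<1$, the *conditional model* $\mathcal M^p$ is defined by
$$\mathcal M^p(P)=\text{closure of }\{Q:\ qQ\oplus(1-q)\in\mathcal M(pP\oplus(1-p))\text{ for some }q>0\},$$
where $\oplus$ appends one atom. By (1), this is the result of conditioning on any event of reference probability $p$, using regular extension. It agrees with natural extension when that event has positive lower probability [18]. A family of models is *stable* if it contains the conditional models of its members.

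### 2.2 Quantum Observables

All Hilbert spaces are complex and finite-dimensional; see [19] for the following notions. A *state* is a positive semidefinite matrix of trace $1$. It is *pure* if it equals $ee^*$ for a unit vector $e$. *Gambles* are Hermitian matrices and *events* are orthogonal projections.

A *measurement* is a finite family of matrices $M_\omega\ge0$ with sum $I$. It is *projective* if all $M_\omega$ are non-zero projections. A *channel* is a map $\rho\mapsto\operatorname{tr}_2V\rho V^*$, where $V$ is an isometry and $\operatorname{tr}_2$ is the partial trace over the second factor. Every state $\sigma$ has a *purification*, i.e. a unit vector $\psi$ with $\sigma=\operatorname{tr}_2\psi\psi^*$, and the second factor may be taken arbitrarily large.

Given a model $\mathcal M$, a state $\sigma$ and a projective measurement $(\Pi_\omega)$, put
$$\underline E_\sigma\Big(\sum_\omega X(\omega)\Pi_\omega\Big)=\underline E_P(X),\qquad P(\omega)=\operatorname{tr}\sigma\Pi_\omega. \tag{2}$$
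By (1), this defines $\underline E_\sigma$ unambiguously on all Hermitian matrices. It is positively homogeneous and is at least the smallest eigenvalue. Of the three coherence axioms, only superadditivity may fail.

**Definition 2.** $\mathcal M$ *is* Q-coherent *if $\underline E_\sigma(X+Y)\ge\underline E_\sigma(X)+\underline E_\sigma(Y)$ for all states $\sigma$ and Hermitian $X,Y$, in every dimension.*

By the Hahn–Banach theorem, $\underline E_\sigma$ is then the lower envelope of the compact convex set of states
$$\mathcal N(\sigma)=\{\rho:\ \operatorname{tr}\rho X\ge\underline E_\sigma(X)\text{ for all }X\}. \tag{3}$$
In particular it is monotone in the operator order. By (2), each projective measurement maps $\mathcal N(\sigma)$ *onto* the corresponding $\mathcal M(P)$.

**Definition 3.** *An* Uhlmann system *assigns to each state $\sigma$ a non-empty compact convex set $\mathcal N(\sigma)$ of states on the same space, so that*

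(U1) $\Lambda(\mathcal N(\sigma))\subset\mathcal N(\Lambda(\sigma))$ *for every channel* $\Lambda$;

(U2) $\operatorname{tr}_2\mathcal N(\sigma)=\mathcal N(\operatorname{tr}_2\sigma)$ *for every state $\sigma$ on a tensor product.*

For fidelity balls, (U2) is Uhlmann's theorem.

A real function $u$ is *operator monotone* on an interval if $X\le Y$ implies $u(X)\le u(Y)$ for Hermitian matrices of any size with spectra in that interval. We need the following facts from Löwner's theory.

**Proposition 1** ([3, Ch. V])**.** *An operator monotone function on $(x_0,\infty)$ is real analytic and operator concave, and either it is affine or $u''<0$ everywhere. An operator monotone function on $\mathbb R$ is affine. On $(0,\infty)$, $\log y$ is operator monotone, and $y^\kappa/\kappa$ with $\kappa\ne0$ is so iff $|\kappa|\le1$.*

## 3 Q-Coherent Neighbourhood Models

We first introduce the models from which all the others will be built.

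**Definition 4.** *Let $R$ be a state and $e$ a unit vector on $\mathbb C^k$. The* pure model *generated by $(R,e)$ is*
$$\mathcal M^{R,e}(P)=\{(\operatorname{tr}RM_\omega)_\omega:\ M\text{ a measurement with }\langle e,M_\omega e\rangle=P(\omega)\ \forall\omega\}.$$

This set is compact and convex, and it contains $P$ (take $M_\omega=P(\omega)I$). Condition (1) holds because elements of a measurement can be added up, or split in given proportions. The lower prevision of a pure model is the value of a semidefinite program.

Two lemmas prepare the characterisation. The second adapts the purification argument behind Uhlmann's theorem.

**Lemma 1.** *In any neighbourhood model, adding atoms of reference probability $0$ to $\Omega$, and extending $X$ to them arbitrarily, does not increase $\underline E_P(X)$.*

*Proof.* For $K\ge0$, let $v(K)$ be the lower prevision after adding one null atom with value $\max X+K$. By (1), $v(0)=\underline E_P(X)$. By monotonicity and (1), it suffices to prove $v(K)\le v(0)$.

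Add $n$ null atoms. Let $X_j$ equal $\max X+K$ on the $j$-th of them and $\max X$ on the others. By (1), each $X_j$ has lower prevision $v(K)$, and their average has lower prevision $v(K/n)$. Concavity gives $v(K)\le v(K/n)\le v(0)+K/n$. Let $n\to\infty$. □

**Lemma 2.** *For the pure model generated by $(R,e)$,*
$$\underline E_\sigma(X)=\min\{\operatorname{tr}\Lambda(R)X:\ \Lambda\text{ a channel with }\Lambda(ee^*)=\sigma\}. \tag{4}$$

*Proof.* Let $\sigma$ act on $H$, let $X=\sum_x x\Pi_x$ be the spectral decomposition, and put $P(x)=\operatorname{tr}\sigma\Pi_x$.

A channel in (4), with isometry $V$, gives the measurement $M_x=V^*(\Pi_x\otimes I)V$. It satisfies $\langle e,M_xe\rangle=P(x)$ and $\operatorname{tr}\Lambda(R)X=\sum_x x\operatorname{tr}RM_x$. It remains to show that every measurement with $\langle e,M_xe\rangle=P(x)$ arises in this way.

Take a purification $\psi\in H\otimes H'$ of $\sigma$ with $\dim H'\ge k$. The vectors $M_x^{1/2}e$ and $(\Pi_x\otimes I)\psi$ both have norm $\sqrt{P(x)}$. Hence some isometry $V_x:\mathbb C^k\to\Pi_xH\otimes H'$ maps the first to the second. The ranges of the $V_x$ are orthogonal, so $V=\sum_xV_xM_x^{1/2}$ is an isometry with $V^*(\Pi_x\otimes I)V=M_x$ and $Ve=\psi$. □

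**Theorem 1.** *For a neighbourhood model $\mathcal M$, the following are equivalent:*

(a) $\mathcal M$ *is Q-coherent;*

(b) $\mathcal M$ *is an envelope of pure models;*

(c) *there is an Uhlmann system $\mathcal N$ such that, for every $P$, $\mathcal M(P)$ is the set of diagonals of the members of $\mathcal N(\operatorname{diag}P)$.*

*The system in* (c) *is unique and is given by* (3)*. In* (b) *one may take all the pairs $(R,e)$ with $R\in\mathcal N(ee^*)$. Every Uhlmann system arises in this way from a Q-coherent model.*

*Proof.* (b)⇒(a). By Lemma 2, $\underline E_\sigma$ is an infimum of linear functionals.

(a)⇒(c). Define $\mathcal N$ by (3). The statement on diagonals was noted after (3). By (2), $\underline E_\sigma(X\otimes I)=\underline E_{\operatorname{tr}_2\sigma}(X)$. Thus the two compact convex sets in (U2) have the same lower envelope, and so coincide.

Given (U2), it suffices to prove (U1) for isometries, i.e. for the embedding $\rho\mapsto\rho\oplus0$. Let $Z$ be Hermitian on the larger space, with diagonal blocks $Z_1,Z_2$, and let $U=I\oplus(-I)$. Since $U$ commutes with $\sigma\oplus0$, the gambles $Z$ and $UZU$ have the same lower prevision. Their average is $Z_1\oplus Z_2$. Superadditivity and Lemma 1 give
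$$\underline E_{\sigma\oplus0}(Z)\le\underline E_{\sigma\oplus0}(Z_1\oplus Z_2)\le\underline E_\sigma(Z_1).$$
For $\rho\in\mathcal N(\sigma)$, the last term is at most $\operatorname{tr}\rho Z_1=\operatorname{tr}(\rho\oplus0)Z$. Hence $\rho\oplus0\in\mathcal N(\sigma\oplus0)$.

(c)⇒(b). Let $\mathcal N$ be any Uhlmann system. Then
$$\mathcal N(\sigma)=\{\Lambda(R):\ R\in\mathcal N(ee^*),\ \Lambda(ee^*)=\sigma\},$$
where $e$ ranges over the unit vectors of all dimensions. Here $\supset$ is (U1), and $\subset$ is (U2) applied to a purification of $\sigma$.

Let $\mathcal M'$ be the envelope of the pure models generated by these pairs $(R,e)$. By Lemma 2, the lower envelope of $\mathcal N(\sigma)$ is the functional (2) of $\mathcal M'$. So $\mathcal M'$ is Q-coherent and $\mathcal N$ is its system (3). Under (c), taking $\sigma$ and $X$ diagonal shows that $\mathcal M'=\mathcal M$. This also proves the final assertions. □

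If $(ee^*,R)$ is replaced in Definition 4 by a pair of commuting states, one obtains Choquet integrals, the building blocks of Kusuoka's representation [10]. Theorem 1 says that Q-coherence amounts to taking the reference state of each block pure. This is a strong restriction, as the next result shows.

**Proposition 2.** *Let $\mathcal M$ be Q-coherent and $\varepsilon=1-g(1)$. Then, for all $P$,*
$$\{(1-\varepsilon)P+\varepsilon T:\ T\text{ a probability}\}\subset\mathcal M(P)\subset\Big\{Q:\sum_\omega\sqrt{P(\omega)Q(\omega)}\ge\sqrt{1-\varepsilon}\Big\}. \tag{5}$$
*Both bounding models are Q-coherent. Moreover:*

(i) $\mathcal M$ *is the left one iff every $\mathcal M(P)$ is the credal set of a 2-monotone lower probability;*

(ii) $\mathcal M$ *is the right one iff it is symmetric, i.e. $Q\in\mathcal M(P)$ implies $P\in\mathcal M(Q)$.*

*Proof.* Every $R\in\mathcal N(ee^*)$ has $\langle e,Re\rangle\ge1-\varepsilon$, with equality for some $R$ on $\mathbb C^2$. For that $R$, the measurement $M_\omega=P(\omega)ee^*+T(\omega)(I-ee^*)$ gives the left inclusion.

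For any $(R,e)$ and any measurement producing $(P,Q)$,
$$\sqrt{\langle e,Re\rangle}=\Big\|\sum_\omega R^{1/2}M_\omega e\Big\|\le\sum_\omega\|R^{1/2}M_\omega^{1/2}\|\,\|M_\omega^{1/2}e\|\le\sum_\omega\sqrt{Q(\omega)P(\omega)}. \tag{6}$$
By Theorem 1, this gives the right inclusion.

For $\varepsilon=0$ both bounds equal $\{P\}$ and nothing is left to prove, so let $\varepsilon>0$. The left model has $\underline E_\sigma(X)=(1-\varepsilon)\operatorname{tr}\sigma X+\varepsilon\lambda_{\min}(X)$, which is superadditive.

We claim that the right model is the pure model generated by $(\xi\xi^*,e)$ on $\mathbb C^2$, where $\xi$ is a unit vector with $\langle e,\xi\rangle=\sqrt{1-\varepsilon}$. One inclusion is (6). Conversely, if $Q$ is in the Hellinger ball, choose unit vectors $\eta,\eta'$ with $\langle\sqrt P\otimes\eta,\sqrt Q\otimes\eta'\rangle=\sqrt{1-\varepsilon}$. An isometry maps $e,\xi$ to these two product vectors. Measuring the first factor then produces $(P,Q)$.

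The left model is 2-monotone and the right one is symmetric. We prove the converses.

(i) Let $0<x<y\le1$ and $\psi=(\sqrt x,\sqrt{y-x},\sqrt{1-y})$. Put $A_1=\operatorname{diag}(1,0,0)$ and $A_2=\operatorname{diag}(1,1,0)$. A 2-monotone lower probability is attained on nested events by a single member of its credal set. Hence some $\rho\in\mathcal N(\psi\psi^*)$ has $\operatorname{tr}\rho A_1=g(x)$ and $\operatorname{tr}\rho A_2=g(y)$.

Let $A'\le A_2$ be the projection onto $A_2\psi$. Since $\langle\psi,A'\psi\rangle=y$, we have $\operatorname{tr}\rho A'\ge g(y)=\operatorname{tr}\rho A_2$. So $\rho$ vanishes on the range of $A_2-A'$, and $A_2\rho A_2=g(y)A'$. Therefore $g(x)=g(y)\operatorname{tr}A'A_1=g(y)x/y$. With $y=1$ we get $g(x)=(1-\varepsilon)x$, which forces equality on the left of (5).

(ii) We have $(1-\varepsilon,\varepsilon)\in\mathcal M((1,0))$, so symmetry gives $g(\varepsilon)=0$. With $\xi$ as above, the event $I-\xi\xi^*$ has reference probability $\varepsilon$. Hence some $R\in\mathcal N(ee^*)$ gives it probability $0$, which means $R=\xi\xi^*$. Then $\mathcal M$ contains the pure model of $(\xi\xi^*,e)$, which is the Hellinger ball. □

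In particular, a Q-coherent model with $g(1)=1$ is precise. This excludes the Pari-Mutuel and constant odds ratio models. Also, the 2-monotonicity on which the conditioning formulae of [15] rest is available only for $\varepsilon$-contamination.

## 4 Distortions and Divergences

### 4.1 Distortions

NL models are assessed on events only, so we now ask for coherence on events only. Call $g:[0,1]\to[0,1]$ a *Q-coherent distortion* if, for every state $\sigma$, the map $A\mapsto g(\operatorname{tr}\sigma A)$ on the events $A\ne0,I$ is the lower envelope of a set of states.

We use a standard fact on support functions [16]. A $2\pi$-periodic function $h$ has the form
$$h(\phi)=\max_{r\in K}(r_1\cos\phi+r_2\sin\phi), \tag{7}$$
with $K\subset\mathbb R^2$ non-empty and compact, iff $h$ is continuous and $h''+h\ge0$ in the sense of distributions.

**Theorem 2.** *Let $g:[0,1]\to[0,1]$ and $h(\phi)=1-2g(\cos^2(\phi/2))$. The following are equivalent:*

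(a) $g$ *is a Q-coherent distortion;*

(b) $g$ *is the distortion function of a Q-coherent neighbourhood model;*

(c) $g(x)/x$ *is non-decreasing on $(0,1]$, $h$ is continuous, and $h''+h\ge0$ on $\mathbb R$ in the sense of distributions.*

*Proof.* Put $e=(1,0)$ and $\xi_\phi=(\cos(\phi/2),\sin(\phi/2))$. The implication (b)⇒(a) is clear.

(a)⇒(c). Take $\sigma=ee^*$. For each state $\rho$ on $\mathbb C^2$, $1-2\langle\xi_\phi,\rho\xi_\phi\rangle$ has the form $r_1\cos\phi+r_2\sin\phi$ with $|r|\le1$. So $h$ has the form (7), and $g$ is continuous.

Now take $\sigma=I/n$ and $0<k<l<n$. A diagonal event of rank $l$ is $l/k$ times the average of its diagonal subevents of rank $k$. Hence $g(l/n)\ge(l/k)g(k/n)$. By continuity, $g(x)/x$ is non-decreasing.

(c)⇒(b). Take $K$ as in (7). Since $h\le1$, $K$ lies in the unit disc. So
$$R_r=\frac12\begin{pmatrix}1-r_1&-r_2\\-r_2&1+r_1\end{pmatrix},\qquad r\in K,$$
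are states, and
$$\min_{r\in K}\langle\xi_\phi,R_r\xi_\phi\rangle=g(\cos^2(\phi/2)). \tag{8}$$
Let $\xi\in\mathbb C^2$ be a unit vector with $|\langle e,\xi\rangle|^2=\cos^2(\phi/2)$. Then $\langle\xi,R_r\xi\rangle$ is a convex combination of its values at $\xi_\phi$ and $\xi_{-\phi}$. Thus $\langle\xi,R_r\xi\rangle\ge g(|\langle e,\xi\rangle|^2)$.

Next let $0\le M\le I$ and $x=\langle e,Me\rangle>0$. By the Cauchy–Schwarz inequality, $M\ge Mee^*M/x=\tau\xi\xi^*$, where $\xi$ is a unit vector, $0<\tau\le1$ and $|\langle e,\xi\rangle|^2=x/\tau$. Therefore
$$\operatorname{tr}R_rM\ge\tau g(x/\tau)\ge g(x).$$
The bound $\operatorname{tr}R_rM\ge g(x)$ also holds for $x=0$, because (c) implies $g(0)=0$. Together with (8), this shows that the envelope of the pure models of $(R_r,e)$, $r\in K$, has distortion function $g$. It is Q-coherent by Theorem 1. □

Where $g$ is twice differentiable in $(0,1)$, the inequality $h''+h\ge0$ reads
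$$2x(1-x)g''(x)+(1-2x)g'(x)+2g(x)\le1.$$
This upper bound on curvature has no analogue in the classical, first-order conditions of [9]. It forbids a convex corner of $g$ in $(0,1)$, and such a corner is precisely what a barrier creates.

**Corollary 1.** *The NL function $g(x)=\min\{\max\{bx+a,0\},1\}$, with $b>0$, is a Q-coherent distortion iff either $a+b\le0$, or $a=0$ and $b\le1$.*

*Proof.* In these two cases $h''+h$ equals $1$ and $1-b$ respectively, and $g(x)/x$ is constant. If $a>0$, then $g(0)>0$. If $a=0$ and $b>1$, then $g(x)/x$ is not non-decreasing. If $a<0<a+b$, then $g$ has a convex corner at $-a/b$, which gives $h''$ a negative atom. □

*Example 1.* Take the Total Variation model $g(x)=\max\{x-1/2,0\}$, the state $\sigma=ee^*$, and $A_\phi=\xi_\phi\xi_\phi^*$. The lower probabilities of $A_{\pi/4}$, $A_{\pi/2}$, $A_{3\pi/4}$ are $\sqrt2/4$, $0$, $0$. However,
$$A_{\pi/4}+A_{3\pi/4}=(1-1/\sqrt2)I+\sqrt2\,A_{\pi/2}.$$
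The model therefore pays up to $\sqrt2/4\approx0.354$ for $A_{\pi/4}$, but only $1-1/\sqrt2\approx0.293$ for a gamble that dominates it. By continuity, the same failure occurs at nearby states of full rank.

### 4.2 Divergences

For $f$ as in Sect. 2.1, define its *conjugate* as
$$u(x)=\inf_{t\ge0}\{xt+f(t)\}.$$
It is concave, upper semicontinuous, finite on $(-s,\infty)$, and equal to $-\infty$ below $-s$. Also $u(0)=0$ and $u(x)\le x$. Since $f$ is finite near $1$, $u(x)-x\to-\infty$ as $|x|\to\infty$.

**Theorem 3.** *The balls $\mathcal M_r$ of $D_f$ are Q-coherent for all $r>0$ iff $u$ is operator monotone on $(-s,\infty)$.*

*Proof.* Put $\Phi_P(X)=\min_Q\{Q(X)+D_f(Q\|P)\}$, and extend it to Hermitian matrices as in (2). Lagrange duality for the constraint $\sum_\omega Q(\omega)=1$ gives the formula of Ben-Tal and Teboulle [2]:
$$\Phi_\sigma(X)=\sup\{\operatorname{tr}\sigma u(X+zI)-z:\ z+\lambda_{\min}(X)>-s\}. \tag{9}$$
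There is no duality gap because $f$ is finite near $1$. Write $\underline E^r$ for the lower prevision of $\mathcal M_r$, $0<r<\infty$. Then
$$\underline E^r_\sigma(X)=\sup_{\lambda>0}\{\lambda\Phi_\sigma(X/\lambda)-\lambda r\},\qquad\Phi_\sigma(X)=\inf_{r>0}\{\underline E^r_\sigma(X)+r\}. \tag{10}$$
The first identity is Lagrange duality, valid since $D_f(P\|P)<r$. The second is immediate.

*Sufficiency.* By Proposition 1, $u$ is operator concave. So the expression in (9) is jointly concave in $(X,z)$, and $\Phi_\sigma$ is concave. Then $\lambda\Phi_\sigma(X/\lambda)$ is jointly concave in $(X,\lambda)$, and $\underline E^r_\sigma$ is concave by (10). Being positively homogeneous, it is superadditive. The ball $\mathcal M_\infty$ is vacuous, hence Q-coherent too.

*Necessity.* By (10), every $\Phi_\sigma$ is monotone in the operator order. We shall recover $u$ from $\Phi$ by attaching a classical part that fixes the optimal $z$ in (9).

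The set $J=\{x:u(x)=x\}$ is a bounded interval. It contains every non-degenerate interval on which $u$ is affine with slope $1$. Fix $\ell$ larger than the length of $J$. For $0<w<1$, the function
$$z\mapsto wu(z)+(1-w)u(z+\ell)-z$$
attains its maximum.

Suppose it has two maximisers. Between them, $u(z)$ and $u(z+\ell)$ are both affine, with slopes $\gamma,\gamma'$ such that $w\gamma+(1-w)\gamma'=1$. By the choice of $\ell$, these slopes are not both $1$. So they differ, and they determine $w$. Since $u$ has only countably many affine pieces, we can choose $w$ for which the maximiser $z_0$ is unique. Put
$$\chi_0(z)=wu(z+z_0)+(1-w)u(z+z_0+\ell)-z.$$
This concave function has its unique maximum at $0$.

Now let $\sigma$ have full rank, let $X$ have spectrum in $(-s,\infty)$, and put $\chi(z)=\operatorname{tr}\sigma u(X+zI)-z$. For $0<\eta<1$, let
$$\sigma_\eta=\eta\sigma\oplus(1-\eta)\operatorname{diag}(w,1-w),\qquad\tilde X=X\oplus\operatorname{diag}(z_0,z_0+\ell).$$
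By (9) and upper semicontinuity of $u$,
$$\frac{\Phi_{\sigma_\eta}(\tilde X)-(1-\eta)\chi_0(0)}{\eta}=\sup_{z\in\mathbb R}\Big\{\chi(z)+\frac{1-\eta}{\eta}\big(\chi_0(z)-\chi_0(0)\big)\Big\}. \tag{11}$$
The function $\chi$ is bounded above by $\operatorname{tr}\sigma X$ and is continuous at $0$. Outside any neighbourhood of $0$, $\chi_0-\chi_0(0)$ is bounded above by a negative constant. So (11) tends to $\chi(0)=\operatorname{tr}\sigma u(X)$ as $\eta\to0$.

The left side of (11) is monotone in $X$. Hence $X\le Y$ implies $\operatorname{tr}\sigma u(X)\le\operatorname{tr}\sigma u(Y)$ for all $\sigma$ of full rank, i.e. $u(X)\le u(Y)$. □

This gives a converse to the Uhlmann theorem of [7]. Call $D(\rho\|\sigma)\in[0,\infty]$ a *quantum extension* of $D_f$ if it is convex and lower semicontinuous in $\rho$, does not increase under channels, and equals $D_f$ on diagonal pairs.

**Corollary 2.** *$D_f$ has a quantum extension satisfying*
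$$\min\{D(\rho\|\sigma):\ \operatorname{tr}_2\rho=\rho_1\}=D(\rho_1\|\operatorname{tr}_2\sigma)\quad\text{for all }\rho_1,\sigma \tag{12}$$
*iff $u$ is operator monotone on $(-s,\infty)$. That extension is unique: it is the supremum of $D_f$ over the projective measurements of $(\rho,\sigma)$.*

*Proof.* Given such a $D$, the sets $\{\rho:D(\rho\|\sigma)\le r\}$ form an Uhlmann system for each $r>0$. Deleting off-diagonal entries is a channel, so this system satisfies Theorem 1(c) for $\mathcal M_r$. By Theorems 1 and 3, $u$ is operator monotone and the sublevel sets of $D$ are given by (3). These are the sublevel sets of the stated supremum.

Conversely, let $u$ be operator monotone. The supremum is convex and lower semicontinuous, and its sublevel sets are the Uhlmann systems (3) of the models $\mathcal M_r$. Monotonicity under channels, agreement with $D_f$ and (12) follow from (U1), Theorem 1(c) and (U2). □

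*Example 2.* The *power divergence* of order $\alpha$ has
$$f_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},$$
with the usual limits at $\alpha=0,1$. For $\alpha\ge1$ we have $s=\infty$ and $u$ is not affine, so the criterion fails by Proposition 1. For $\alpha<1$, put $y=1+(1-\alpha)x$. Then $u(x)=(1-y^{\alpha/(\alpha-1)})/\alpha$ if $\alpha\ne0$, and $u(x)=\log y$ if $\alpha=0$.

Thus the balls are all Q-coherent iff $\alpha\le1/2$. This includes the Hellinger case $\alpha=1/2$ and the balls of $\mathrm{KL}(P\|\cdot)$. It excludes those of $\mathrm{KL}(\cdot\|P)$ and of Pearson's $\chi^2$.

## 5 Conditioning on Quantum Events

Given an event $B$, a state $\rho$ with $\operatorname{tr}\rho B>0$ is updated by Lüders' rule, $\rho|B=B\rho B/\operatorname{tr}\rho B$. We regard $\rho|B$ as a state on the range of $B$. For a convex set $\mathcal S$ of states, $\mathcal S|B$ is the closure of $\{\rho|B:\rho\in\mathcal S,\ \operatorname{tr}\rho B>0\}$, which is again convex.

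For Q-coherent models, the classical conditioning formulae carry over unchanged.

**Proposition 3.** *Let $\mathcal M$ be Q-coherent and $0<p<1$. Then $\mathcal M^p$ is Q-coherent, and its Uhlmann system $\mathcal N^p$ satisfies $\mathcal N(\sigma)|B=\mathcal N^p(\sigma|B)$ whenever $\operatorname{tr}\sigma B=p$.*

*Proof.* Let $X$ be Hermitian on the range of $B$, and let $P$ be its distribution in the state $\sigma|B$. The lower envelope of $\mathcal N(\sigma)|B$ at $X$ is at least $t$ iff $\underline E_\sigma((X-tI)\oplus0)\ge0$.

The spectral projections of $X$, together with $I-B$, have distribution $pP\oplus(1-p)$ under $\sigma$. By (2), the last inequality says that every member of $\mathcal M^p(P)$ gives $X$ an expectation of at least $t$. So the lower envelope of $\mathcal N(\sigma)|B$ is the functional (2) of $\mathcal M^p$ at $\sigma|B$. Every state has the form $\sigma|B$ with $\operatorname{tr}\sigma B=p$, so $\mathcal M^p$ is Q-coherent. □

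For instance, the $\varepsilon$-contamination model is updated as in [15], to $\varepsilon_B=\varepsilon/(\varepsilon+(1-\varepsilon)p)$.

The other non-vacuous VBMs are not Q-coherent, but one may still use the set of states obeying their bounds:
$$\mathcal V(\sigma)=\{\rho:\ \operatorname{tr}\rho A\ge b\operatorname{tr}\sigma A+a\text{ for all events }A\}.$$
For $b=1$ this is a trace distance ball. It is natural to hope that these sets are at least stable. They are not.

**Proposition 4.** *Let $a<0<a+b\le1$. There are a state $\sigma$ and an event $B$, of positive lower probability under $\mathcal V(\sigma)$, such that $\sigma|B$ is maximally mixed but $\mathcal V(\sigma)|B$ is not unitarily invariant. Hence $\mathcal V(\sigma)|B$ is not a VBM centred at $\sigma|B$, for any parameters.*

*Proof.* Since $0<-a/b<1$, we can choose $d\ge2$ and $0<p<1$ with
$$(d-2)p/d<-a/b<(d-1)p/d. \tag{13}$$
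Take an orthonormal basis $e_0,\dots,e_d$, and put $E_j=e_je_j^*$, $B=E_1+\dots+E_d$ and
$$\sigma=\frac pd(B-E_d)+vv^*,\qquad v=\sqrt{p/d}\,e_d+\sqrt{1-p}\,e_0.$$
Then $\sigma|B=B/d$, and $\operatorname{tr}\rho B\ge bp+a>0$ on $\mathcal V(\sigma)$.

By the Jordan decomposition of $b\sigma-\rho$, a state $\rho$ is in $\mathcal V(\sigma)$ iff $\rho=b\sigma-S+T$ with $S,T\ge0$ and $\operatorname{tr}S\le-a$. Taking traces then gives $\operatorname{tr}T\le c$. So, for $1\le j\le d$,
$$\operatorname{tr}\rho E_j\le bp/d+c,\qquad\operatorname{tr}\rho(B-E_j)\ge bp(d-1)/d+a>0. \tag{14}$$
The conditional probability of $E_j$ is therefore at most $\theta=(bp/d+c)/(bp+a+c)$, with equality iff both bounds in (14) are attained.

For $j=d$ they are attained by $\rho=b\sigma+\frac a{d-1}(B-E_d)+cE_d$, which is a state by (13).

Suppose they are attained for $j=1$. Then $T=cE_1$, and $S$ has trace $-a$ and is supported in the range of $B-E_1$. The vector $w=\sqrt{1-p}\,e_d-\sqrt{p/d}\,e_0$ satisfies $\sigma w=Tw=0$. Hence $0\le\langle w,\rho w\rangle=-(1-p)S_{dd}$, so $S_{dd}=0$. For $2\le j\le d-1$, $\rho_{jj}\ge0$ gives $S_{jj}\le bp/d$. Thus $-a\le bp(d-2)/d$, contradicting (13).

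By compactness, the upper conditional probability of $E_1$ is less than $\theta$, while that of $E_d$ equals $\theta$. □

We finally determine which divergence families have both of the properties that VBMs enjoy classically. By Proposition 3, these families are also stable under Lüders' rule.

**Theorem 4.** *Let $f$ be finite and strictly convex on $(0,\infty)$. The family $(\mathcal M_r)_{0<r\le\infty}$ is Q-coherent and stable iff $f$ is a positive multiple of $f_\alpha$ for some $\alpha\le1/2$.*

*Proof.* *Sufficiency.* Q-coherence follows from Example 2. Direct substitution gives the chain rule
$$D_{f_\alpha}\big(qQ\oplus(1-q)\,\|\,pP\oplus(1-p)\big)=q^\alpha p^{1-\alpha}D_{f_\alpha}(Q\|P)+\delta(q),$$
where $\delta(q)$ is the divergence of $(q,1-q)$ from $(p,1-p)$. For finite $r$, put
$$r'=\sup_{0<q\le1}\frac{r-\delta(q)}{q^\alpha p^{1-\alpha}}\in(0,\infty].$$
The set whose closure is $\mathcal M_r^p(P)$ lies between $\{Q:D_{f_\alpha}(Q\|P)<r'\}$ and $\mathcal M_{r'}(P)$. Mixing with $P$ shows that the former is dense in the latter. So $\mathcal M_r^p=\mathcal M_{r'}$. The vacuous model $\mathcal M_\infty$ remains vacuous.

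*Necessity.* By Theorem 3, $u$ is operator monotone. It is not affine, since $f$ is finite and strictly convex, so it is analytic with $u''<0$. The range of $u'$ is all of $(0,\infty)$: otherwise $f$ would be infinite near $0$ or affine near $\infty$. Hence $f'=-(u')^{-1}$ is analytic, with $f''>0$, $f'(1)=0$ and $s>0$.

Consider positive $P,Q$ with $L=Q/P$ uniformly close to $1$. Write $D=P(f(L))$ and $m=P(Lf'(L))$, and put
$$G_p=\min_{0\le q\le1}D_f\big(qQ\oplus(1-q)\,\|\,pP\oplus(1-p)\big).$$
Let $p\ge1/2$. For $r<f(0)/2$, no member of $\mathcal M_r(pP\oplus(1-p))$ has $q=0$. So $Q\in\mathcal M_r^p(P)$ iff $G_p\le r$. Also $G_p\le pD<f(0)/2$ when $L$ is close to $1$. Stability now implies that two such pairs $(P,Q)$ with the same $D$ have the same $G_p$.

Put $\eta=1-p$ and $q=1-\eta t$. Then
$$\frac{G_p-pD}{\eta}=\min_t\Big\{\frac p\eta\,P\Big(f\big(L+\tfrac\eta p(1-t)L\big)-f(L)\Big)+f(t)\Big\}.$$
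As $\eta\to0$, the convex function of $t$ in braces tends pointwise on $(0,\infty)$ to $(1-t)m+f(t)$. For $L$ close to $1$ we have $m<s$, so this limit has a unique minimiser in $(0,\infty)$. By convexity the minima converge, and their limit is $m+u(-m)$. Thus $m+u(-m)$ depends only on $D$.

Fix $t_1<1<t_2$ near $1$, and let $t_3$ be any other point near $1$. Choose a positive $P$ on three atoms with $\sum_iP_it_i=1$. Near $L=(t_1,t_2,t_3)$, the conditions $P(L)=1$ and $P(f(L))=D$ define a smooth curve, because $f'(t_1)\ne f'(t_2)$.

On this curve $m+u(-m)$ is constant. The function $m\mapsto m+u(-m)$ is strictly concave, so it takes each value at most twice. By continuity, $m$ is constant on the curve. Its gradient is then a linear combination of the gradients of the two constraints:
$$f'(t_i)+t_if''(t_i)=\alpha f'(t_i)+\beta,\qquad i=1,2,3.$$
The equations for $i=1,2$ determine $\alpha$ and $\beta$. Varying $t_3$ gives $tf''=(\alpha-1)f'+\beta$ on an interval, hence on $(0,\infty)$ by analyticity. Since $f(1)=f'(1)=0$, we obtain $f=\beta f_\alpha$ with $\beta=f''(1)>0$. By Example 2, $\alpha\le1/2$. □

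## 6 Conclusions

A neighbourhood model stays coherent on non-commuting gambles exactly when it is an envelope of pure models, and this is also exactly when it extends to a system satisfying Uhlmann's theorem. Classically, the $\varepsilon$-contamination, Total Variation and Pari-Mutuel models share coherence, 2-monotonicity and stability. On quantum systems only the first keeps them. The Q-coherent models run from it to the Hellinger balls, and among strictly convex divergences the stable families are the power divergences of order at most $1/2$.

Some limits should be stated. Theorem 1 is a representation; we have turned it into an explicit test only for distortions and for whole families of divergence balls. Our negative results concern the requirement at all reference states, and a model may well be coherent at a given mixed state. Determining those states remains open, as does the case of infinite dimension. Dilation, studied for NL models in [15] and for other neighbourhoods in [8,14], has not been treated here. Proposition 3 reduces its study to the classical case for Q-coherent models and commuting events.
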